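# Load Balancing in the Noncommutative $L_p$ Norm with Few Choices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In matrix load balancing, each arriving job offers at most $d$ positive semidefinite $n\times n$ matrices, and one of them must be chosen online. The cost is the $L_p$ norm of the eigenvalues of the sum of the choices. Diagonal matrices give ordinary load balancing. There the greedy algorithm is optimal up to a constant factor, and two choices per job are as hard as any number. We show that both facts fail when the loads do not commute.

For $2\le p<\infty$ we give a deterministic $O(p\log d)$-competitive algorithm. The bound depends neither on $n$ nor on the number of jobs. With two choices and $n\ge e^p$ this is optimal up to a constant factor, whereas the greedy algorithm has ratio $\Omega(p^2)$. For the largest eigenvalue we determine the dependence on $d$: when $2\le d\le\exp(\ln^2 n)$, the best ratio is $\Theta(\log n\,\sqrt{\log d})$, with or without randomization.

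## 1 Introduction

In the *matrix load balancing problem*, job $t$ arrives with at most $d$ *options* $C_{t,1},C_{t,2},\dots$, where $d\ge 2$. Each option is a positive semidefinite $n\times n$ matrix, and $n\ge2$. The algorithm irrevocably chooses one option before it sees the next job. Its *load* $L_t$ is the sum of its first $t$ choices. The cost of a final load $L$ is
$$\|L\|_p=(\operatorname{tr}L^p)^{1/p}\qquad\text{or}\qquad\|L\|_\infty=\lambda_{\max}(L).$$
For example, an antenna array may serve each customer with one of a few beams $v$. The sum of the matrices $vv^*$ then records the power sent in every direction. Multiples of coordinate vectors behave like separate servers, while other beams overlap. The algorithm GREEDY chooses the option $C$ that minimizes $\operatorname{tr}(L_{t-1}+C)^p$.

An algorithm is *$c$-competitive* if on every input its cost is at most $c\cdot\mathrm{OPT}$, where $\mathrm{OPT}$ is the least cost of an offline choice. For a randomized algorithm we use the expected cost on an input fixed in advance.

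For separate servers, the best ratio in the $L_\infty$ norm is $\Theta(\log n)$ [2]. Awerbuch, Azar, Grove, Kao, Krishnan and Vitter [1] proved that GREEDY is $O(p)$-competitive in the $L_p$ norm. Their matching lower bound gives each job only two permissible servers. Caragiannis [5] found the exact deterministic ratio. Kesselheim, Molinaro and Singla [11] isolated the property behind these upper bounds: the marginal price of a server never falls as load is added. For matrices and $p>2$ this property fails.

**Example 1.1** For $p=3$, the marginal price of $uu^*$ at load $L$ is proportional to $u^*L^2u$. Take $u=(1,-2)^{\mathrm T}$. When $L$ grows from $\begin{pmatrix}1&1\\1&1\end{pmatrix}$ to $\begin{pmatrix}2&1\\1&1\end{pmatrix}$, this quantity falls from 2 to 1. □

Online problems over the semidefinite cone have been studied for covering constraints [7] and for concave objectives [6]. Kesselheim, Molinaro, Patton and Singla [10] reduce fractional load balancing to martingale maximal inequalities. The noncommutative Doob inequality [8] has a constant of order $p^2$ where the classical one has order $p$ [9]. This suggests a ratio of order $p^2$ for matrix loads. We know of no published bound that improves on this when each job has few options.

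But do two options remain as hard as many, as they are in [1]? And is GREEDY still the right algorithm? The answer to both questions is no.

**Theorem 1.1** *For $2\le p<\infty$ there is a deterministic algorithm that is $68p(1+\lceil\ln d\rceil)$-competitive in the $L_p$ norm. If $d=2$ and $n\ge e^p$, then every algorithm has ratio $\Omega(p)$, and* GREEDY *has ratio $\Omega(p^2)$.*

**Theorem 1.2** *In the $L_\infty$ norm there is a deterministic $O(\log n\,\sqrt{\log d})$-competitive algorithm. If $d\le\exp(\ln^2n)$, then every randomized algorithm has ratio $\Omega(\log n\,\sqrt{\log d})$, even when all options have rank one.*

Thus with two options per job, noncommutativity costs only a constant factor, however many jobs arrive. With $n$ options per job, the ratio in the $L_\infty$ norm is $\Theta(\log^{3/2}n)$.

Our algorithms do not try to make prices monotone. For each job they solve a convex program whose variables are a price matrix and a guess at the adversary's past choices. The main work is to show that this program is convex. We do not analyze running time.

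Several ideas are borrowed. Designing an algorithm from a relaxation of its regret follows [15], and the view of online load balancing through a guess at the offline optimum follows [10]. The use of a family of resolvents, with extrapolation in the parameter by subharmonicity, comes from work on matrix Carleson embeddings [14]. The lower bound combines the tournament of [1, 2] with the classical example of the truncated Hilbert matrix [12].

Section 2 proves the upper bound of Theorem 1.1. Section 3 proves all the lower bounds. Section 4 proves the upper bound of Theorem 1.2.

## 2 Few Choices in the $L_p$ Norm

We write $A\preceq B$ when $B-A$ is positive semidefinite. We use the trace forms of the Hölder and Young inequalities, the Golden–Thompson inequality, and the operator monotonicity and concavity of $x^r$ for $0<r\le1$; see [4]. We also use $\operatorname{tr}(A+B)^p\ge\operatorname{tr}A^p+\operatorname{tr}B^p$ for $A,B\succeq0$ and $p\ge1$ [13].

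Finally, suppose that $\rho\succ0$ moves with constant velocity $D$. In an eigenbasis of $\rho$, with eigenvalues $\rho_i$, a smooth function $\psi$ satisfies
$$(\operatorname{tr}\psi(\rho))''=\sum_{i,j}|D_{ij}|^2\,\frac{\psi'(\rho_i)-\psi'(\rho_j)}{\rho_i-\rho_j}.\tag{1}$$
The quotient means $\psi''(\rho_i)$ when $\rho_i=\rho_j$.

### 2.1 A Fractional Adversary

We let the adversary split jobs, and we give it a small discount for doing so. Put
$$k=\lceil\ln d\rceil,\qquad\kappa=k+1,\qquad h(x)=x^{1+1/k}.$$
A *plan* $\pi$ for the first $t$ jobs gives each job $s\le t$ a probability vector $\pi_s$ on its options. Its discounted load is
$$H(\pi)=\sum_{s\le t}\sum_o h(\pi_{s,o})\,C_{s,o}.$$
For an integral plan this is the true load. The discount is bounded, since Jensen's inequality gives
$$\sum_o h(\pi_{s,o})\ge d^{-1/k}\ge 1/e.\tag{2}$$
In exchange, the discount makes $H$ strongly convex in the following sense.

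**Lemma 2.1** *Let $\pi$ move along a segment of plans. At an interior point, write $E=H'$ and $S=H''$. Then $S\succeq0$. If $H\preceq X$ and $X\succ0$, then $S\succeq EX^{-1}E/\kappa$.*

*Proof:* A coordinate that vanishes at an interior point vanishes on the whole segment. Consider any other coordinate, with velocity $a$. Since $(h')^2=\kappa hh''$,
$$\begin{pmatrix}\kappa h&ah'\\ah'&a^2h''\end{pmatrix}\succeq0.$$
Tensor this matrix with the corresponding option and sum over the coordinates. We get
$$\begin{pmatrix}\kappa H&E\\E&S\end{pmatrix}\succeq0.$$
Replace $H$ by $X$ and take the Schur complement. □

### 2.2 The Convex Program

Fix $2\le p<\infty$, and put
$$q=\frac p{p-1},\qquad r=\frac1{p-1},\qquad\varphi(\rho)=\frac1q\operatorname{tr}\rho^q,\qquad K=2\kappa(p-1).$$
Let $\mathcal D_t$ be the set of pairs $(\rho,\pi)$ such that $\rho\succeq0$, $\pi$ is a plan for $t$ jobs, and $H(\pi)\preceq\rho^r$. This set is convex, because $H$ is operator convex and $\rho^r$ is operator concave. We think of $\rho$ as a matrix of prices.

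**Lemma 2.2** *The function $\operatorname{tr}\rho H(\pi)+K\varphi(\rho)$ is jointly convex on $\mathcal D_t$.*

*Proof:* Adding $\epsilon I$ to $\rho$ keeps a pair in $\mathcal D_t$. By continuity it therefore suffices to consider segments on which $\rho\succ0$. Let $D=\rho'$. The second derivative along the segment is
$$2\operatorname{tr}DE+\operatorname{tr}\rho S+K\varphi''.$$
Work in an eigenbasis of $\rho$, and put $u_{ij}=\max(\rho_i,\rho_j)^{1-r}$. Lemma 2.1 with $X=\rho^r$ gives
$$\operatorname{tr}\rho S\ge\frac1{2\kappa}\sum_{i,j}|E_{ij}|^2\left(\frac{\rho_i}{\rho_j^r}+\frac{\rho_j}{\rho_i^r}\right)\ge\frac1{2\kappa}\sum_{i,j}u_{ij}|E_{ij}|^2.$$
By (1) and the concavity of $x^r$, we have $\varphi''\ge r\sum_{i,j}|D_{ij}|^2/u_{ij}$. Since $Kr=2\kappa$, the second derivative is at least
$$\sum_{i,j}\left(\frac{u_{ij}}{2\kappa}|E_{ij}|^2-2|D_{ij}||E_{ij}|+\frac{2\kappa}{u_{ij}}|D_{ij}|^2\right)\ge0.\qquad\square$$

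The next lemma accounts for the indivisibility of a job.

**Lemma 2.3** *For $X,C\succeq0$,*
$$2\left(\operatorname{tr}\Big(X+\frac C{2p}\Big)^p-\operatorname{tr}X^p\right)\le e\left(\operatorname{tr}X^{p-1}C+\operatorname{tr}C^p\right).$$

*Proof:* By continuity assume $X\succ0$. Let $M=X+sC$ and $g(s)=\operatorname{tr}M^{p-1}C$. The left side is the average of $g$ over $[0,1/(2p)]$.

The divided difference of $x^{p-1}$ at $a,b>0$ is at most $p(a^{p-2}+b^{p-2})$. Hence (1) gives $g'\le2p\operatorname{tr}M^{p-2}C^2$. For scalars $a,c\ge0$ we have $a^{p-2}c^2\le a^{p-1}c+c^p$. Expanding the trace in the eigenbases of $M$ and $C$, we obtain
$$\operatorname{tr}M^{p-2}C^2\le g(s)+\operatorname{tr}C^p.$$
So $g+\operatorname{tr}C^p$ grows by a factor of at most $e$ on the interval. □

**Remark 2.1** *Let $g$ be concave on a convex set of pairs $z=(\rho,\pi)$. Suppose that $z_*=(\rho_*,\pi_*)$ maximizes $U(z)=g(z)-\psi(\rho)$, and that $\psi$ is differentiable at $\rho_*$. Then*
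$$U(z)\le U(z_*)-\big[\psi(\rho)-\psi(\rho_*)-\operatorname{tr}\nabla\psi(\rho_*)(\rho-\rho_*)\big].$$
Indeed, moving from $z_*$ toward $z$ shows that $g(z)-g(z_*)\le\operatorname{tr}\nabla\psi(\rho_*)(\rho-\rho_*)$.

### 2.3 The Online Assignment

The *price* of an option $C$ under $\rho$ is $c_\rho(C)=\operatorname{tr}\rho C+\operatorname{tr}C^p$. On $\mathcal D_t$ define
$$P(\rho,\pi)=\sum_{s\le t}\sum_o h(\pi_{s,o})\,c_\rho(C_{s,o})+K\varphi(\rho).$$
This function is convex, by Lemma 2.2 and the convexity of $h$.

When job $t$ arrives, the algorithm finds a pair $(\rho_*,\pi_*)\in\mathcal D_t$ that maximizes
$$U_t(\rho,\pi)=\operatorname{tr}\rho L_{t-1}-8P(\rho,\pi)-2p\,\varphi(\rho).$$
It then chooses an option of least price under $\rho_*$. The maximum exists because $\mathcal D_t$ is closed and nonempty, and $U_t\to-\infty$ as $\rho$ grows. Note that the program already includes the options of job $t$.

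**Theorem 2.1** *This algorithm is $68\kappa p$-competitive in the $L_p$ norm.*

*Proof:* Let
$$\Phi_t=\max_{\mathcal D_t}\big[\operatorname{tr}\rho L_t-8P(\rho,\pi)-2p\,\varphi(\rho)\big],$$
so that $\Phi_0=0$. We first show that $\Phi_t\le\Phi_{t-1}$.

Let $C$ be the option chosen for job $t$. Deleting job $t$ from $\pi_*$ leaves a pair in $\mathcal D_{t-1}$. By (2) and the choice of $C$,
$$U_t(\rho_*,\pi_*)\le\Phi_{t-1}-\frac8e\,c_{\rho_*}(C).\tag{3}$$
Put $X=\nabla\varphi(\rho_*)=\rho_*^r$. Then $X^{p-1}=\rho_*$ and $\operatorname{tr}X\rho_*-\varphi(\rho_*)=\operatorname{tr}X^p/p$. For any $(\rho,\pi)\in\mathcal D_t$, we apply Remark 2.1, Young's inequality and Lemma 2.3 in turn:
$$\begin{aligned}
U_t(\rho,\pi)+\operatorname{tr}\rho C-U_t(\rho_*,\pi_*)
&\le2p\left[\operatorname{tr}\rho\Big(X+\frac C{2p}\Big)-\varphi(\rho)\right]-2\operatorname{tr}X^p\\
&\le2\operatorname{tr}\Big(X+\frac C{2p}\Big)^p-2\operatorname{tr}X^p\\
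&\le e\,c_{\rho_*}(C).
\end{aligned}$$
Since $8/e>e$, this and (3) give $\Phi_t\le\Phi_{t-1}$.

Now let $L$ be the final load. Let $\pi$ be an optimal integral plan, with load $A$. Put
$$R=32+16K+4p,\qquad Y=A+L/R,\qquad\rho=Y^{p-1}.$$
The pair $(\rho,\pi)$ is feasible because $\rho^r=Y\succeq A$. The options used by $\pi$ satisfy $\sum\operatorname{tr}C^p\le\operatorname{tr}A^p$. As the final potential is at most zero,
$$\operatorname{tr}\rho L\le8\operatorname{tr}\rho A+8\operatorname{tr}A^p+(8K+2p)\operatorname{tr}Y^p\le\frac R2\operatorname{tr}Y^p.$$
By Hölder's inequality,
$$\operatorname{tr}Y^p=\operatorname{tr}\rho A+\frac{\operatorname{tr}\rho L}R\le\|Y\|_p^{p-1}\|A\|_p+\frac12\operatorname{tr}Y^p.$$
Thus $\|Y\|_p\le2\|A\|_p$, and $\|L\|_p\le2R\,\|A\|_p$. Finally, $2R=64+64\kappa(p-1)+8p\le68\kappa p$, since $\kappa\ge2$. □

## 3 Lower Bound

In this section $1\le p\le\infty$ and $\ell=\min\{p,\ln n\}$.

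**Theorem 3.1** *Every randomized algorithm has ratio*
$$\Omega\big(\ell\cdot\min\{\ell,\sqrt{\log d}\}\big)$$
*in the $L_p$ norm, even when all options are real matrices of rank one.*

### 3.1 A Tournament of Directions

A *gadget* of width $M$ receives orthonormal vectors $b_1,\dots,b_M$. Using fresh randomness, it issues jobs whose options are supported on the span of these vectors. It also names a *winner* $w=\sum_i a_ib_i$, where the unit vector $a$ depends only on the fresh randomness.

The gadget has *gain* $\gamma$ and *cost* $\Gamma$ if two conditions hold:

- Every online algorithm's load $L$ from these jobs satisfies $\mathbf E[w^*Lw]\ge\gamma$.
- There is always an offline load $A$ for these jobs with $Aw=0$ and $\|A\|_\infty\le\Gamma$.

**Example 3.1** Issue one job with options $b_1b_1^*$ and $b_2b_2^*$, and pick one of $b_1,b_2$ at random as the winner. This gadget has width 2, gain $1/2$ and cost 1. It is a randomized form of the step used in [1]. □

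**Lemma 3.1** *A gadget forces a ratio of at least $\gamma\lfloor\ell/\ln M\rfloor/(e\Gamma)$.*

*Proof:* Let $s=\lfloor\ell/\ln M\rfloor$, and start with $M^s\le n$ orthonormal vectors. In each of $s$ rounds, divide the current vectors into groups of $M$, run the gadget on each group, and keep the winners. Let $u$ be the last winner.

The offline loads of different gadgets have orthogonal ranges. Their sum has rank at most $M^s\le e^\ell$, so $\mathrm{OPT}\le e\Gamma$.

Fix a round, with winners $w_g$ and online loads $L^{(g)}$. We can write $u=\sum_g\alpha_gw_g$ with $\sum_g\alpha_g^2=1$. The coefficients depend only on the randomness of later rounds, so they are independent of this round. The round contributes $\sum_g\alpha_g^2\,w_g^*L^{(g)}w_g$ to $u^*Lu$, and this has expectation at least $\gamma$. Hence $\mathbf E\|L\|_p\ge\mathbf E[u^*Lu]\ge s\gamma$. □

### 3.2 A Sparse Hilbert Matrix

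We use the following theorem of Bandeira and van Handel [3, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation]. Let $Z$ be an $N_1\times N_2$ real matrix with independent centered entries of absolute value at most $\sigma_*$. Suppose that the variances in each row and each column sum to at most $\sigma^2$. Then its operator norm satisfies
$$\mathbf E\|Z\|_\infty=O\big(\sigma+\sigma_*\sqrt{\log(N_1+N_2)}\big).\tag{4}$$

**Lemma 3.2** *Let $B$ be a sufficiently large integer, and let $m=\lfloor e^B\rfloor$. There are sets $I_t\subseteq\{B,\dots,m\}$, for $m<t\le2m$, such that $B^2/2\le|I_t|\le2B^2$ and the $3m\times m$ matrix $Y$ with columns*
$$y_t=\frac1B\sum_{j\in I_t}(\mathbf e_{t+j}-\mathbf e_{t-j})$$
*has operator norm $O(1)$. Here $\mathbf e_i$ is the $i$th coordinate vector.*

*Proof:* Put each $j$ into each $I_t$ independently with probability $B/j$. Then $\mathbf E|I_t|=(1-o(1))B^2$. By the Chernoff bound and a union bound over $m\le e^B$ sets, all the size conditions hold with probability $1-o(1)$.

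The matrix $\mathbf EY$ is a submatrix of the convolution operator on $\ell_2(\mathbb Z)$ with symbol $2i\sum_{j=B}^m\sin(j\xi)/j$. The partial sums of $\sum_j\sin(j\xi)/j$ are bounded by 2 in absolute value. So $\|\mathbf EY\|_\infty\le8$.

Split $Y-\mathbf EY$ into its entries in positions $(t+j,t)$ and its entries in positions $(t-j,t)$. Each of the two matrices has independent centered entries bounded by $1/B$. Its row and column variance sums are at most $\sum_{j=B}^m1/(Bj)\le1$. By (4), each has expected norm $O(1)$. Markov's inequality completes the proof. □

**Lemma 3.3** *For every sufficiently large integer $B$ there is a gadget with width at most $e^{B+2}$, gain $B^2/12$ and cost $O(1)$. Each of its jobs has at most $2^{2B^2}$ options, all of rank one.*

*Proof:* Fix the sets of Lemma 3.2. The width is $3m$. Draw independent uniform signs $\epsilon_1,\dots,\epsilon_{3m}$, and let the winner be
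$$w=\frac1{\sqrt{3m}}\sum_i\epsilon_ib_i.$$
For $t=m+1,\dots,2m$, issue a job whose options are the matrices $xx^*$ with
$$x=\frac1B\sum_{j\in I_t}(\eta_jb_{t+j}-\epsilon_{t-j}b_{t-j}),\qquad\eta\in\{-1,1\}^{I_t}.$$

The adversary takes $\eta_j=\epsilon_{t+j}$. In the basis $(\epsilon_ib_i)$, its load is $YY^*$. This has norm $O(1)$, and it annihilates $w$ because every column of $Y$ sums to zero.

For the option chosen by the online algorithm,
$$w^*x=\frac1{B\sqrt{3m}}\sum_{j\in I_t}(\eta_j\epsilon_{t+j}-1).$$
The jobs up to $t$ depend only on signs $\epsilon_i$ with $i<t$. So each product $\eta_j\epsilon_{t+j}$ has mean zero, and
$$\mathbf E[(w^*x)^2]\ge\frac{|I_t|^2}{3mB^2}\ge\frac{B^2}{12m}.$$
Summing over the $m$ jobs gives the gain. □

*Proof of Theorem 3.1:* Let
$$B=\Big\lfloor\min\Big\{\ell-2,\sqrt{\tfrac12\log_2d}\Big\}\Big\rfloor.$$
If $B$ is large enough for Lemma 3.3, that gadget has at most $d$ options per job and width at most $e^\ell$. Lemma 3.1 then gives a ratio of $\Omega(B^2\cdot\ell/B)=\Omega(\ell B)$. Otherwise $\min\{\ell,\sqrt{\log d}\}=O(1)$, and Example 3.1 gives the required $\Omega(\ell)$. □

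### 3.3 The Greedy Assignment

GREEDY learns nothing from the options that it rejects. It therefore gains nothing when there are few of them.

**Theorem 3.2** *With two rank-one options per job,* GREEDY *has ratio $\Omega(\ell^2)$ in the $L_p$ norm. This holds whatever finite exponent $p'\ge1$ it uses to make its choices, and however it breaks ties.*

*Proof:* Apply the construction above with $d=\lceil e^{\ell^2}\rceil$. Fix an outcome in which GREEDY's cost is $\Omega(\ell^2)$ times that of the adversary. Let $C_t$ and $A_t$ be their respective choices for job $t$. Replace the options of this job by just $C_t$ and $2A_t$. Since $A_t\ne0$,
$$\operatorname{tr}(L_{t-1}+C_t)^{p'}\le\operatorname{tr}(L_{t-1}+A_t)^{p'}<\operatorname{tr}(L_{t-1}+2A_t)^{p'}.$$
By induction GREEDY makes the same choices as before, while the adversary's cost only doubles. □

Theorems 2.1, 3.1 and 3.2 together prove Theorem 1.1.

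## 4 The $L_\infty$ Norm

The factor $\kappa$ in Section 2 arose because the discount was our only source of convexity in $\pi$. We now obtain a second source by charging the adversary for $f(H)$ instead of $H$, where
$$f(x)=\int\frac x{1-\delta x}\,\mu(d\delta)$$
for a measure $\mu$ on $[0,1/2]$. Let $\Pi_t$ be the convex set of plans for $t$ jobs with $H(\pi)\preceq I$. A *density matrix* is a matrix $\rho\succeq0$ of trace one.

**Theorem 4.1** *There is a measure $\mu$, depending only on $\kappa$, with total mass at most 2 and $\mu(\{0\})\ge1$, for which the following holds. With $K=6000\sqrt\kappa$, the function*
$$F(\rho,\pi)=\operatorname{tr}\rho f(H(\pi))+K\operatorname{tr}\rho\ln\rho$$
*is jointly convex in the density matrix $\rho$ and the plan $\pi\in\Pi_t$.*

We first show how this theorem gives an algorithm. Write $G_z=(I-zH)^{-1}$. For $0\preceq H\preceq I$ and complex $|z|\le1/2$, we have $\|G_z\|_\infty\le2$. If $H'=E$ and $H''=S$, then
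$$(HG_\delta)'=G_\delta EG_\delta,\qquad(HG_\delta)''=G_\delta SG_\delta+2\delta\,G_\delta EG_\delta EG_\delta.\tag{5}$$
The first formula shows that $HG_\delta$ increases with $H$. The conditions on $\mu$ therefore give
$$f(H_2)-f(H_1)\succeq H_2-H_1\quad\text{and}\quad f(H_2)\preceq4I\qquad\text{for }0\preceq H_1\preceq H_2\preceq I.\tag{6}$$

### 4.1 The Online Assignment

The algorithm runs in phases, each with a guess $\Lambda$ for $\mathrm{OPT}$. Within a phase it ignores the jobs of earlier phases and scales the matrices so that $\Lambda=1$. It discards all options of norm greater than one.

When job $t$ of the phase arrives, the algorithm maximizes
$$U_t(\rho,\pi)=\operatorname{tr}\rho L_{t-1}-5F(\rho,\pi)-\operatorname{tr}\rho\ln\rho$$
over density matrices $\rho$ and plans $\pi\in\Pi_t$. If $(\rho_*,\pi_*)$ is a maximizer, it chooses an option $C$ that minimizes $\operatorname{tr}\rho_*C$. If $\Pi_t$ is empty, which includes the case that the job has no option left, it doubles $\Lambda$ and begins a new phase with this job.

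Initially, the algorithm takes the zero matrix for as long as each job offers it. The first guess is the least norm of an option of the first job that does not offer it.

**Theorem 4.2** *This algorithm is $O(\log n\,\sqrt{\log d})$-competitive in the $L_\infty$ norm.*

*Proof:* Consider one phase. Let $\Phi_t$ be the maximum of $U_t$ with $L_{t-1}$ replaced by $L_t$. Then $\Phi_0=(5K+1)\ln n$. Deleting job $t$ from $\pi_*$ and using (2) and (6), we get
$$U_t(\rho_*,\pi_*)\le\Phi_{t-1}-\frac5e\operatorname{tr}\rho_*C.$$

For fixed $\pi_*$, the matrix $\rho_*$ maximizes a linear function plus a positive multiple of the entropy. It is therefore a normalized matrix exponential, and in particular $\rho_*\succ0$. By Theorem 4.1 we may apply Remark 2.1, which gives
$$\begin{aligned}
\Phi_t-U_t(\rho_*,\pi_*)&\le\max_\rho\big[\operatorname{tr}\rho C-\operatorname{tr}\rho(\ln\rho-\ln\rho_*)\big]\\
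&=\ln\operatorname{tr}\exp(\ln\rho_*+C)\\
&\le\ln\operatorname{tr}\rho_*e^C\ \le\ (e-1)\operatorname{tr}\rho_*C.
\end{aligned}$$
The last line uses the Golden–Thompson inequality and $e^C\preceq I+(e-1)C$. Since $5/e>e-1$, the potential does not increase.

Now take $\rho=vv^*$ for a top unit eigenvector $v$ of $L_t$, and take any $\pi\in\Pi_t$. By (6), we have $\Phi_t\ge\|L_t\|_\infty-20$. So, before scaling, the load of the phase has norm at most
$$\big(20+(5K+1)\ln n\big)\Lambda.$$

The first guess is at most $\mathrm{OPT}$. Once $\Lambda\ge\mathrm{OPT}$, the optimal assignment gives a plan in every $\Pi_t$, and no further doubling occurs. The guesses therefore sum to at most $4\cdot\mathrm{OPT}$. □

### 4.2 Proof of Convexity

Fix $\rho\succ0$, a matrix $0\preceq H\preceq I$, and a Hermitian matrix $E$. For $0\le\delta\le1/2$ put
$$M_\delta=G_\delta EG_\delta,\qquad V(\delta)=\|EG_\delta\rho^{1/2}\|_2^2,\qquad w(\delta)=\delta+\frac1\kappa,$$
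where $\|\cdot\|_2$ is the Frobenius norm.

In the second derivative of $F$, the parameter $\delta$ will contribute a cross term involving $M_\delta$ and a positive term $w(\delta)V(\delta)$. For small $\delta$ the positive term is too weak. We will pay for the cross term at $\delta$ with the positive terms at slightly larger parameters.

For a Hermitian matrix $M$, written in an eigenbasis of $\rho$, define
$$\|M\|_\rho^2=\sum_{i,j}|M_{ij}|^2\frac{\rho_i-\rho_j}{\ln\rho_i-\ln\rho_j}=2\int_0^{1/2}\|\rho^\theta M\rho^{1/2-\theta}\|_2^2\,d\theta.$$
The integrand is $\sum_{i,j}|M_{ij}|^2\rho_i^{2\theta}\rho_j^{1-2\theta}$. It is convex in $\theta$ and symmetric about $1/4$, so it is nonincreasing on $[0,1/4]$. Hence
$$\|M\|_\rho^2\le8\int_0^{1/8}\|\rho^\theta M\rho^{1/2-\theta}\|_2^2\,d\theta\le\|M\rho^{1/2}\|_2^2.\tag{7}$$

**Lemma 4.1** *There is a measure $\nu$ on $[0,1/4]$, depending only on $\kappa$, such that $\int\nu(d\sigma)/w(\sigma)\le45\sqrt\kappa$ and, for $0\le\delta\le1/4$,*
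$$\|M_\delta\|_\rho^2\le32\int V(\delta+\sigma)\,\nu(d\sigma)+\sqrt\kappa\,w(\delta)V(\delta).$$

*Proof:* We may assume $E\ne0$, so that $V$ is positive. Fix $0<\theta\le1/8$. On the strip $0\le\operatorname{Re}\zeta\le1/2$, define
$$z(\zeta)=\delta+\frac{\sinh^2\theta-\sinh^2\zeta}8,\qquad\Xi(\zeta)=\rho^\zeta\,G_\delta EG_{z(\zeta)}\,\rho^{1/2-\zeta}.$$
On the strip, $|\sinh\zeta|^2\le\cosh^2(1/2)<1.3$. Also $\sinh^2\theta<0.02$. So $|z(\zeta)|<1/2$, and $\Xi$ is bounded and holomorphic. At $\zeta=\theta$ it equals $\rho^\theta M_\delta\rho^{1/2-\theta}$.

On the left edge $\zeta=i\tau$, we have $z=\delta+\sigma(\theta,\tau)$, where
$$\sigma(\theta,\tau)=\frac{\sinh^2\theta+\sin^2\tau}8\in\Big[\frac{\theta^2}8,\frac14\Big].$$
Since $\rho^{i\tau}$ is unitary, $\|\Xi\|_2^2\le4V(\delta+\sigma)$ there. On the right edge,
$$\|\Xi\|_2^2=\|\rho^{1/2}G_\delta EG_z\|_2^2\le4\|\rho^{1/2}G_\delta E\|_2^2=4V(\delta).$$

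The harmonic measure of the strip, seen from $\theta$, gives mass $2\theta$ to the right edge. Let $\omega_\theta(d\tau)$ be its part on the left edge. The function $\ln\|\Xi\|_2^2$ is subharmonic and bounded above, so its value at $\theta$ is at most its boundary average. Together with the inequality between geometric and arithmetic means, this gives
$$\begin{aligned}
\|\Xi(\theta)\|_2^2&\le4\kappa^{2\theta}\exp\left(\int\ln V(\delta+\sigma)\,d\omega_\theta+2\theta\ln\frac{V(\delta)}\kappa\right)\\
&\le4\kappa^{2\theta}\left(\int V(\delta+\sigma)\,d\omega_\theta+2\theta\,\frac{V(\delta)}\kappa\right).
\end{aligned}$$

Let $\nu$ be the image of the measure $\kappa^{2\theta}\omega_\theta(d\tau)\,d\theta$, for $0<\theta\le1/8$, under the map $\sigma$. Substitute the last bound into (7). The first term gives $32\int V(\delta+\sigma)\,\nu(d\sigma)$. The second gives at most $\kappa^{1/4}V(\delta)/\kappa\le\sqrt\kappa\,w(\delta)V(\delta)$.

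It remains to bound the integral of $1/w$. Treating $\theta\le1/\ln\kappa$ and $\theta>1/\ln\kappa$ separately, we get
$$\int\frac{\nu(d\sigma)}{w(\sigma)}\le\int_0^{1/8}\frac{\kappa^{2\theta}\,d\theta}{\theta^2/8+1/\kappa}\le e^2\,\frac\pi2\sqrt{8\kappa}+8\kappa^{1/4}\ln\kappa\le45\sqrt\kappa.$$
The last step uses $\ln\kappa\le(4/e)\kappa^{1/4}$. □

The larger parameters have cross terms of their own, which must be paid for in turn. The next lemma shows that this process converges.

**Lemma 4.2** *There is a measure $\mu$ on $[0,1/2]$, depending only on $\kappa$, with total mass at most 2 and $\mu(\{0\})\ge1$, such that*
$$\int\|M_\delta\|_\rho^2\,\mu(d\delta)\le3000\sqrt\kappa\int wV\,d\mu.$$

*Proof:* For a finite measure $\lambda$ on $[0,1/2]$, define another such measure $T\lambda$ by
$$\int u\,d(T\lambda)=\frac1{90\sqrt\kappa}\int_{[0,1/4]}\int\frac{u(\delta+\sigma)}{w(\delta+\sigma)}\,\nu(d\sigma)\,\lambda(d\delta).$$
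Since $w(\delta+\sigma)\ge w(\sigma)$, the mass of $T\lambda$ is at most half that of $\lambda$. Let $\lambda_0$ be the unit mass at zero, and put
$$\mu=\sum_{j\ge0}T^j\lambda_0.$$
Then $\mu$ has mass at most 2, it has an atom of mass at least 1 at zero, and $T\mu\le\mu$. In particular,
$$\int_{[0,1/4]}\int V(\delta+\sigma)\,\nu(d\sigma)\,\mu(d\delta)=90\sqrt\kappa\int wV\,d(T\mu)\le90\sqrt\kappa\int wV\,d\mu.$$

For $\delta\le1/4$ we use Lemma 4.1 and this inequality. For $\delta>1/4$, inequality (7) gives $\|M_\delta\|_\rho^2\le4V(\delta)\le16w(\delta)V(\delta)$. The total coefficient is at most $(32\cdot90+16)\sqrt\kappa\le3000\sqrt\kappa$. □

*Proof of Theorem 4.1:* Use the measure of Lemma 4.2. By continuity it suffices to show that $F''\ge0$ at interior points of segments on which $\rho\succ0$. Write $D=\rho'$, $E=H'$, $S=H''$ and $M=\int M_\delta\,\mu(d\delta)$. By (1) and (5),
$$F''=2\operatorname{tr}DM+K\sum_{i,j}|D_{ij}|^2\frac{\ln\rho_i-\ln\rho_j}{\rho_i-\rho_j}+\int\operatorname{tr}\rho\,(HG_\delta)''\,\mu(d\delta).$$

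Completing the square in each entry shows that the first two terms sum to at least $-\|M\|_\rho^2/K$.

For the third term, Lemma 2.1 with $X=I$ gives $S\succeq E^2/\kappa$. We also have $G_\delta\succeq I$. So (5) gives
$$\operatorname{tr}\rho\,(HG_\delta)''\ge\Big(\frac1\kappa+2\delta\Big)V(\delta)\ge w(\delta)V(\delta).$$

Finally, the Cauchy–Schwarz inequality and Lemma 4.2 give
$$\|M\|_\rho^2\le2\int\|M_\delta\|_\rho^2\,\mu(d\delta)\le6000\sqrt\kappa\int wV\,d\mu.$$
With $K=6000\sqrt\kappa$, it follows that $F''\ge0$. □

Theorems 3.1 and 4.2 together prove Theorem 1.2.

## 5 Conclusions

For separate servers, the order of the competitive ratio does not depend on how many servers are permissible, once there are two. For matrix loads it does. With a bounded number of options per job, the classical ratios $O(p)$, for $p\ge2$, and $O(\log n)$ can still be attained, although not by GREEDY. In the $L_\infty$ norm, $d$ options cost an additional factor of $\Theta(\sqrt{\log d})$ for all $2\le d\le\exp(\ln^2n)$.

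For finite $p$ we have not determined the exact dependence on $d$. When $p\ge2$, $n\ge e^p$ and $d\le e^{p^2}$, we have shown that the best ratio lies between $\Omega(p\sqrt{\log d})$ and $O(p\log d)$. The argument of Section 4 uses a fixed scalar bound on the adversary's load, and we have not extended it to a dimension-free bound in the $L_p$ norm.
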